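# Ratchet-CL: Optimal Peak Forgetting in Continual Learning with Conflicting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks conflict, joint retraining on all past tasks is usually treated as the ideal of continual learning (CL). The PMF-CL algorithm reproduces this ideal for regression with static memory. However, a deployed model is used after every task, and joint training keeps changing which tasks bear the loss. We ask how much is forgotten *along the way*. We charge each task its worst forgetting over time and compare the total with the best fixed model in hindsight. For $T$ regression tasks in dimension $d\le T$, joint training has worst-case ratio $\Theta(\log T\cdot\log(1+d/\log T))$. The optimal ratio, uniformly in $d$ and $T$, is exactly $4$, and it is attained by a learner whose models are all Pareto-optimal. If the learner must stay within a factor $1+\beta$ of joint training at every step, the optimal ratio is $\Theta(\log^2(1/\beta))$. Finally, ratio $4+\varepsilon$ is achievable in expectation with memory independent of $T$ and polynomial in $d$, $1/\varepsilon$ and the logarithm of the condition number.

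## 1 Introduction

A continually trained model serves its users throughout training. The users of an old task experience every intermediate model, so a temporary collapse in performance matters even if it is later repaired.

Nair, Eryilmaz and Liu (2026) recently treated CL with conflicting tasks as a multi-objective problem. Their learner, PMF-CL, fixes a preference over tasks and returns the corresponding Pareto-optimal model after each arrival. For regression it matches joint training exactly, using $O(d^2)$ stored numbers.

This guarantee concerns one time step at a time. As tasks arrive, the optimal compromise can sacrifice one group of old tasks, restore it, and then sacrifice another. This raises a question: *is the sequence of optimal compromises also a good trajectory, and if not, which Pareto-optimal models should a learner visit?* Our contributions are as follows.

- We introduce **Ratchet-CL**, whose total peak forgetting in regression is at most $4$ times the hindsight optimum. No learner has a smaller constant, even with randomization and unlimited memory.
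- We determine the worst-case ratio of PMF-CL, up to universal constants, **for every dimension and horizon**. No rule that looks only at the pooled loss improves on it.
- We find the **price of staying close to joint training**: a tolerance $\beta$ at each step gives optimal ratio $\Theta(\log^2(1/\beta))$.
- We attain ratio $4+\varepsilon$ with **static memory** and Pareto-optimal models, given a bound on the condition number.

Section 2 reviews earlier work, and Section 3 presents the problem and the algorithm. Sections 4 and 5 treat regression and more general losses. Section 6 concludes, and the appendices contain all proofs.

## 2 Related Work

De Lange et al. (2023) observed transient forgetting in neural networks and measured it by averaging each task's minimum accuracy over time. Our criterion is the analogue for losses, evaluated at task boundaries. Hess et al. (2023) found transient forgetting during gradient-based joint training. The effect studied here persists under exact optimization. Theoretical work has bounded forgetting for compatible tasks (Evron et al., 2022) and related memory to final risk (Li et al., 2025). We know of no competitive analysis of peak forgetting.

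Choosing nondecreasing loss allowances for the tasks is an online covering problem. The general guarantees for such problems carry logarithmic factors (Buchbinder and Naor, 2009; Nagarajan and Shen, 2017). The constant $4$ appears in the primal-dual analysis of online allocation with quadratic costs (Huang and Kim, 2015). Our potential is Burkholder's (1991) function for Doob's inequality, which was used pathwise by Acciaio et al. (2013). As a loss, it is a form of the reverse Huber penalty (Owen, 2007).

Two known inequalities bound the ratio of joint training. The Rademacher–Menshov theorem gives $O(\log^2T)$ (see Kashin and Saakyan, 1989). The matrix-weighted Doob inequality (Culiuc and Treil, 2015; Petermichl et al., 2018) gives $O(d^2)$. Theorem 4.2 replaces the minimum of these by the sharp joint dependence. For example, at $d=\log^2T$ it gives $\Theta(\log T\log\log T)$ in place of $O(\log^2T)$. Its proof uses the state-space view of least squares (Dewilde and van der Veen, 1998) and Menshov's Hilbert-matrix example.

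Our memory reduction uses online leverage scores (Cohen et al., 2016) and a fresh sketch for each update (Ben-Eliezer et al., 2020).

## 3 Peak Forgetting as an Online Optimization Problem

**Notation.** The forgetting of task $t$ is $F_t(\theta)=L_t(\theta)-\min L_t$, for $\theta\in\mathbb R^d$. Fixed preference weights, such as sample counts, are absorbed into the losses $L_t$. Put
$$S_k=\sum_{t\le k}F_t,\qquad V_k=\min S_k,\qquad \theta_k^\star\in\arg\min S_k .$$
Joint training outputs $\theta_k^\star$. A model is Pareto-optimal at time $k$ if no other model lowers one of $F_1,\dots,F_k$ without raising another. We write $\|v\|_A^2=v^\top Av$, and $\log$ has base $2$.

### 3.1 The Objective

**Definition 3.1 (Peak Forgetting).** If a learner outputs $\theta_k$ after seeing tasks $1,\dots,k$, its total peak forgetting is
$$P_T=\sum_{t=1}^T\ \max_{t\le k\le T}F_t(\theta_k).$$
It has *ratio* $\rho$ if $P_T\le\rho V_T$ on every task sequence. For randomized learners we use $\mathbb EP_T$, with the sequence fixed in advance.

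Every trajectory has $P_T\ge V_T$. A learner that knew the future would attain equality by always outputting $\theta_T^\star$.

### 3.2 The Ratchet Learner

Write $F_t=f_t^p$ with $p>1$. For each task the learner keeps a *record* $w_t$, the largest value of $f_t$ so far. Below the record, it replaces $x^p$ by its tangent:
$$\phi_w(x)=\begin{cases}pw^{p-1}x-(p-1)w^p,&0\le x\le w,\\ x^p,&x\ge w.\end{cases}$$
A task that was once badly forgotten therefore keeps its influence after it recovers.

> **Algorithm 1: Ratchet-CL.** For $k=1,2,\dots$:
> 1. Receive task $k$ and set $w_k=0$.
> 2. Output $\theta_k\in\arg\min_\theta\sum_{t\le k}\phi_{w_t}(f_t(\theta))$.
> 3. Set $w_t\leftarrow\max\{w_t,f_t(\theta_k)\}$ for all $t\le k$.

**Theorem 3.2 (Ratchet-CL).** Suppose each $f_t:\mathbb R^d\to[0,\infty)$ is convex and the minima in step 2 are attained. Then every $\theta_k$ is Pareto-optimal, and
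$$P_T\le\Big(\frac p{p-1}\Big)^pV_T .$$

The proof is in Appendix A.1.

## 4 Peak Forgetting in Regression

In linear and basis-function regression, $F_t(\theta)=\|X_t\theta-y_t\|^2$, after projecting $y_t$ onto the range of $X_t$. Put $f_t=\sqrt{F_t}$, $H_t=X_t^\top X_t$ and $A_k=\sum_{t\le k}H_t$. Then
$$S_k(\theta)=V_k+\|\theta-\theta_k^\star\|_{A_k}^2.\tag{1}$$

### 4.1 The Optimal Ratio

**Theorem 4.1 (Optimality of 4).** With $p=2$, Ratchet-CL has ratio $4$ and satisfies $S_k(\theta_k)\le2V_k$ for all $k$. Every learner, deterministic or randomized, has ratio at least $4-O(1/\log d)$ on sequences of $2d+1$ single-sample tasks in dimension $d$.

The proof is in Appendix A.2.

### 4.2 Joint Training

Let $\rho^\star(d,T)$ be the best ratio that PMF-CL guarantees on $T$ tasks in dimension $d$.

**Theorem 4.2 (Peak Forgetting of PMF-CL).** For $d\ge1$ and $T\ge2$, with universal constants,
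$$\rho^\star(d,T)=\Theta\left(\log T\cdot\log\Big(1+\frac{\min\{d,T\}}{\log T}\Big)\right).$$

A loss of $\Omega(\log^2d)$ already occurs with $2d+2$ tasks and all nonzero eigenvalues of every $A_k$ in $[3/4,2]$. Our examples for longer horizons use rapidly growing feature scales.

The pooled loss $S_k$ suffices for finding the optimal compromise. It does not contain enough information to avoid these peaks.

**Proposition 4.3 (Pooled-Loss Learners).** If each $\theta_k$ is a measurable function of the quadratic $S_k$ alone, the learner has ratio at least $\rho^\star(d,T)$.

Both results are proved in Appendix B.

### 4.3 Approximate Joint Training

**Theorem 4.4 (Current versus Peak Forgetting).** Let $0<\beta\le1/2$. Among learners that always satisfy $S_k(\theta_k)\le(1+\beta)V_k$, the best ratio valid for all $d$ and $T$ is $\Theta(\log^2(1/\beta))$.

Thus any fixed tolerance removes the dependence on dimension and horizon. The proof is in Appendix C.

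### 4.4 Static Memory

Algorithm 1 stores every task. It can be approximated using the state of PMF-CL and a fixed number of sampled tasks with their records.

**Theorem 4.5 (Static-Memory Ratchet-CL).** Let $0<\varepsilon\le1$. Suppose the largest and smallest nonzero eigenvalues of each $A_k$ have ratio at most a known $\kappa$. There is a randomized learner whose models are all Pareto-optimal and which satisfies $\mathbb EP_T\le(4+\varepsilon)V_T$ for every $T$. It stores $O(d^{11}\varepsilon^{-16}\log^4(2\kappa))$ numbers, independently of $T$.

The proof is in Appendix D. We have not optimized the exponents.

## 5 Quadratic Upper Bounds and Convex Losses

Nair et al. also consider losses with a quadratic upper bound (QUB), meaning $F_t\le Q_t$ for a convex quadratic $Q_t$ with minimum zero. Their guarantee on total forgetting at time $T$ is $\min\sum_tQ_t$. Four times this quantity bounds the sum of the peaks.

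**Corollary 5.1.**

(a) Ratchet-CL applied to the surrogates $Q_t$ gives $P_T\le4\min\sum_tQ_t$ for the true losses.

(b) For convex losses and a known horizon $T\ge2$, ratio $e(1+\ln T)$ is achievable, provided the minima in Algorithm 1 exist.

*Proof.* Part (a) follows from Theorem 4.1. For (b), run Algorithm 1 with $f_t=F_t$ and $p=1+1/\ln T$. Let $x_t=F_t(\theta_T^\star)$. Theorem 3.2 gives $\|w\|_p\le(1+\ln T)\|x\|_p$. Finally, $\|w\|_1\le e\|w\|_p$ and $\|x\|_p\le\|x\|_1$. ∎

Part (b) recovers the logarithmic order familiar from online covering.

## 6 Conclusion

Choosing the best compromise after every task can exceed the optimal peak forgetting by an unbounded factor. A different path through the Pareto-optimal models limits this factor to $4$, which is optimal. Our bounds concern worst-case task orders, and the models of Ratchet-CL depend on the order. We leave open whether a constant ratio is possible with $O(d^2)$ memory, and whether $\kappa$ can be removed from Theorem 4.5.

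## Appendix A: Analysis of Ratchet-CL

### A.1 The Upper Bound (Theorem 3.2)

For $\lambda\ge0$, let $\Psi_w=\sum_t\big(\phi_{w_t}(f_t)+\lambda f_t^p\big)$, summed over the tasks seen so far. We use $\lambda=0$ here and $\lambda>0$ in Appendix D.

**Lemma A.1.** If $\vartheta$ minimizes $\Psi_w$ and $w'_t=\max\{w_t,f_t(\vartheta)\}$, then $\vartheta$ minimizes $\Psi_{w'}$, with the same value.

*Proof.* The functions $\phi_{w_t}$ and $\phi_{w'_t}$ are convex, increasing and $C^1$. Their values and derivatives agree at $f_t(\vartheta)$. Hence $\Psi_w$ and $\Psi_{w'}$ are convex, with the same value and directional derivatives at $\vartheta$. ∎

Step 1 of Algorithm 1 adds a nonnegative term to $\Psi_w$, and step 3 preserves its minimum. Thus $\Psi_w\ge0$ at all times.

Fix $\theta$, and put $x_t=f_t(\theta)$ and $z_t=\max\{w_t,x_t\}$. In both cases of the definition of $\phi$,
$$\phi_{w_t}(x_t)=pz_t^{p-1}x_t-(p-1)z_t^p.\tag{2}$$
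Summing and applying Hölder's inequality gives $(p-1)\|z\|_p^p\le p\|z\|_p^{p-1}\|x\|_p$. Since $P_T\le\|z\|_p^p$, the bound follows by optimizing over $\theta$. Each $\phi_w$ is strictly increasing, so every minimizer in step 2 is Pareto-optimal. ∎

### A.2 Regression (Theorem 4.1)

The objective in step 2 is a continuous coercive function of $A_k^{1/2}\theta$, so its minimum exists. After step 3, it has the same directional derivatives at $\theta_k$ as $2\sum_tw_tf_t$. Therefore $\theta_k$ also minimizes this convex function, and
$$S_k(\theta_k)\le\sum_tw_tf_t(\theta_k)\le\sum_tw_tf_t(\theta_k^\star)\le\sqrt{P_kV_k}\le2V_k.$$

For the lower bound, let $a_j=j^{-1/2}$ for $j\le d$, as in the extremal example for Hardy's inequality. Let $\Lambda$ be large. First present the tasks $\theta(i)^2$ for $i\le d$, followed by $\Lambda(\sum_i\theta(i)-\sum_ja_j)^2$. Then, for $j=d,\dots,1$, choose the largest unpinned coordinate $i$ of the current model and *pin* it with the task $\Lambda(\theta(i)-a_j)^2$.

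A permutation of $a$ fits all the weighted tasks exactly, so $V_T\le\|a\|^2$. A learner with ratio $\rho\le4$ must therefore satisfy each weighted equation to within $2\|a\|/\sqrt\Lambda$ from its arrival onward.

When $j$ coordinates remain unpinned, their sum is thus at least $a_1+\dots+a_j-2d\|a\|/\sqrt\Lambda$. The chosen coordinate is at least their average. Each coordinate is chosen once, so letting $\Lambda\to\infty$ gives
$$\rho(1+\ln d)\ge\sum_{j\le d}\Big(\frac{a_1+\dots+a_j}{j}\Big)^2\ge\sum_{j\le d}\frac{4(\sqrt j-1)^2}{j^2}=4\ln d-O(1).$$

For a randomized learner, apply this argument to the means $\mathbb E\theta_k$. They are determined by the tasks seen so far, and Jensen's inequality bounds their peak forgetting by $\mathbb EP_T$. ∎

## Appendix B: Analysis of Joint Training

### B.1 Reduction to Passive Systems

A *system of width $d$* is a sequence of $n\le T$ complex linear contractions, run backward:
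$$(\xi_{k-1},o_k)=U_k(\xi_k,e_k),\qquad \xi_n=0,\quad \xi_k\in\mathbb C^d.$$
The inputs $e_k$ and outputs $o_k$ have arbitrary finite dimensions. Merging consecutive steps, restricting to an interval, or deleting inputs or outputs gives another such system. Smaller state spaces can be padded with zeros.

Let $o^c$ be the full output when all inputs after the *cutoff* $c$ are set to zero. A scalar output $i$ belongs to some step $t(i)$, and $o_i^c$ depends only on $e_{t(i)},\dots,e_c$. Define
$$Z^2=\sum_i\max_c|o_i^c|^2,\qquad E(a,b]=\sum_{a<k\le b}\|e_k\|^2,\qquad E=E(0,n].$$
Contractivity gives $\|o^b-o^a\|^2\le E(a,b]$.

We also use the entropy
$$\mathcal H(e)=\sum_k\|e_k\|^2\log\frac{E}{\|e_k\|^2}\le E\log T.$$
For any partition of the steps, $\mathcal H$ is the sum of the entropies of the parts plus the entropy obtained by merging each part. In particular, deleting inputs or merging steps cannot increase it.

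To represent joint training, put $e_k=\sqrt{V_k-V_{k-1}}$. By (1), the vectors
$$\big(A_k^{1/2}(\theta-\tau\theta_k^\star),\ \tau e_k\big)\quad\text{and}\quad\big(A_{k-1}^{1/2}(\theta-\tau\theta_{k-1}^\star),\ X_k\theta-\tau y_k\big)$$
have equal norms for all real $(\theta,\tau)$. Both are linear in $(\theta,\tau)$, so a partial isometry $U_k$ maps the first to the second. Taking $(\theta,\tau)=(\theta_c^\star,1)$ shows that the output at step $t\le c$, with cutoff $c$, is $X_t\theta_c^\star-y_t$. Hence $P_T\le Z^2$ and $E=V_T$.

### B.2 Maximal Inequalities

**Lemma B.1.** Let $G$ be a set of $m\ge1$ steps, and let $\bar c$ be the largest element of $G\cup\{0\}$ not exceeding $c$. For width $d\ge1$:

(a) $\sum_i\max_{c\in G}|o_i^c|^2\le(2+\log m)^2E$.

(b) $\sum_i\max_{c:\ \bar c\ge t(i)}|o_i^c-o_i^{\bar c}|^2\le(3+\log d)^2E$.

*Proof.* Part (a) is the Rademacher–Menshov argument. Group the increments between elements of $G\cup\{0\}$ into dyadic blocks. Each prefix uses at most one block from each of at most $2+\log m$ levels. On one level, the squared norms of the blocks sum to at most $E$. Apply the triangle inequality over levels.

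For (b), fix $a\in G$. Let $b$ be the next element of $G$, or $n$ if there is none, and put $E'=E(a,b]$. For $a\le c\le b$, the part of $o^c-o^a$ with $t(i)\le a$ equals $O\xi_a^c$. Here $\xi_a^c$ is the state under cutoff $c$, and $O$ is a contraction on $\mathbb C^d$. Thus $\|O\|_F^2\le d$.

For $j=1,\dots,d$, mark the first $c\ge a$ with $E(a,c]\ge jE'/d$. Moving any $c$ back to the latest mark, or to $a$, changes $\xi_a^c$ by at most $\sqrt{E'/d}$. The resulting output error has norm at most $\sqrt{E'}$, even if each coordinate uses its own $c$. Apply (a) to the marks and the inputs in $(a,b]$. This gives $(3+\log d)^2E'$, and we sum over $a$. ∎

**Lemma B.2.** For an integer $D\ge2$, every system of width at most $D$ satisfies
$$Z^2\le49(\mathcal H\log D+E\log^2D).$$

*Proof.* Normalize $E=1$, and associate step $k$ with the interval $J_k=(E(0,k-1],E(0,k]]$. For each output $i$ with a nonzero maximum, fix a maximizing cutoff $c(i)$. Assign $i$ to the smallest $D$-adic cell $I=(jD^{-l},(j+1)D^{-l}]\subseteq(0,1]$ containing $J_{t(i)}\cup\dots\cup J_{c(i)}$.

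The values assigned to $I$ use only inputs with $J_k\subseteq I$. Let $G$ consist of the steps whose intervals contain one of the $D-1$ division points of $I$. By minimality of $I$, each assigned interval $[t(i),c(i)]$ meets $G$. The two parts of Lemma B.1 bound the contribution of $I$ by
$$(5+2\log D)^2\sum_{J_k\subseteq I}\|e_k\|^2.$$
A nonempty $J_k$ lies in at most $1+\log_D(1/\|e_k\|^2)$ cells. Sum over the cells. ∎

### B.3 Doubling the Width

The next lemma splits a system into a short-range part and a long-range part, each of half the width. The entropy is divided between the two parts.

**Lemma B.3.** Suppose all systems of width $q$ satisfy $Z^2\le\alpha\mathcal H+\omega E$, where $\alpha\ge0$ and $\omega>0$. Then, for a universal $C$, all systems of width $d=2q+1$ satisfy
$$Z\le\frac{1+C\log(d+1)/\sqrt\omega}{1-1/(d+1)}\,N,\qquad\text{where } N^2=N(e)^2=\alpha\mathcal H+2\omega E.$$

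*Proof.* Let $\gamma$ be the best constant in $Z\le\gamma N$ at width $d$. It is finite because $Z^2\le TE$. Set
$$\delta=\frac1{2d},\qquad\eta=\frac1{4(d+1)},\qquad m=\Big\lceil\frac d{\delta\eta^2}\Big\rceil,\qquad m'=\Big\lceil\frac2{\eta^2}\Big\rceil.$$

The *transition* of an interval $(u,v]$ is the map $\xi_v\mapsto\xi_u$ under zero input. Call the interval *quiet* if its transition has at least $q+1$ singular values of size at least $\sqrt{1-\delta}$. Otherwise, at least $q+1$ singular values lie strictly below this threshold.

Starting from the left, split the steps into shortest nonquiet intervals, called *epochs*, and a quiet remainder. A *core* is either this remainder or an epoch without its last step. All cores are quiet.

**Step 1: the transition of $m$ consecutive epochs has at most $q$ singular values above $\eta$.** By continuity, assume that their transitions $\Phi_1,\dots,\Phi_m$ are invertible. Put $W_l=(\Phi_1\cdots\Phi_l)^{-1}$ and $B_l=W_l^*W_l$. Since $W_{l-1}$ shrinks no vector,
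$$B_l-B_{l-1}=W_{l-1}^*\big((\Phi_l^{-1})^*\Phi_l^{-1}-I\big)W_{l-1}$$
is positive semidefinite with at least $q+1$ eigenvalues of size at least $\delta$.

Any two $(q+1)$-dimensional subspaces of $\mathbb C^d$ share a nonzero vector. So each increment has trace at least $\delta$ on the span of the lowest $q+1$ eigenvectors of $B_m$. The median eigenvalue of $B_m$ is therefore at least $m\delta/d\ge\eta^{-2}$, which proves the claim.

**Step 2: create separators.** Group the epochs into runs of $m$, leaving fewer than $m$ over. Let $\Sigma_r$ be the union of the runs whose index is $r$ modulo $m'$. Let $Z_r^2$ be the contribution of its outputs to $Z^2$. Then
$$\sum_rZ_r^2\le\gamma^2N^2,\qquad\sum_rN(e|_{\Sigma_r})^2\le N^2.$$
Hence some $r$ has both $Z_r\le\eta\gamma N$ and $N(e|_{\Sigma_r})\le\eta N$.

Delete the inputs and outputs in this $\Sigma_r$. The new system has the same transitions, and its maximal norm $Z'$ satisfies
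$$Z\le Z'+2\eta\gamma N.$$
Call the runs in $\Sigma_r$ *separators*, and the maximal intervals outside them *segments*. Each segment contains at most $mm'$ epoch ends. Fix maximizing cutoffs $c(i)\ge t(i)$ for the new system.

**Step 3: outputs with $t(i)$ and $c(i)$ in one core $(u,v]$.** These values are produced by the core alone, started from $\xi_v=0$. Let $\mathcal S_v$ be spanned by the top $q+1$ right singular vectors of its transition. Let $\mathcal S_k$ be the image of $\mathcal S_v$ at time $k$ under zero input, and $\Pi_k$ the orthogonal projection onto it.

Compressing the states to $\mathcal S_k^\perp$ gives a system of width $q$. Its state is the projection of the original state, because transitions carry $\mathcal S_k$ onto $\mathcal S_{k-1}$. Its output at step $k$ therefore differs from the original by $C_k\Pi_k\xi_k$, where $C_k$ is the state-to-output block of $U_k$.

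A unit vector in $\mathcal S_v$ keeps squared norm at least $1-\delta$ throughout the core, so it produces total squared output at most $\delta$. Summing over an orthonormal basis gives
$$\sum_k\|C_k\Pi_k\|_F^2\le\frac{d\delta}{1-\delta}\le1.$$
Also, $\|\xi_k\|^2\le E(u,v]$ under every cutoff. Over all cores, these outputs thus have norm at most
$$\Big(\alpha\sum_{\text{cores}}\mathcal H(e|_{\text{core}})+\omega E\Big)^{1/2}+\sqrt E.\tag{3}$$

**Step 4: all other outputs.** Here $[t(i),c(i)]$ contains an epoch end. Use Lemma B.1(b) to move each cutoff back to an epoch end. Then use Lemma B.1(a) within each segment to move it to the start of that segment. Cutoffs inside a separator move to its start at no cost. The total error has norm $O(\log(d+1))\sqrt E$.

Now merge each segment and each separator into a single step. By Step 1, truncating the singular value decomposition of a separator writes it as $\Phi'+\Phi''$, with $\operatorname{rank}\Phi'\le q$ and $\|\Phi''\|\le\eta$. Replace every separator by $\Phi'+s\Phi''/\eta$, which is a contraction for complex $|s|\le1$.

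The outputs at the fixed cutoffs form a vector polynomial $g(s)$, with $\|g(s)\|\le\gamma N$ on the unit disc. The actual outputs are $g(\eta)$. The Schwarz lemma gives
$$\|g(\eta)-g(0)\|\le2\eta\gamma N.$$
At $s=0$, each separator factors through $\mathbb C^q$ by contractions. Absorbing these factors into the adjacent segments gives a system of width $q$. Hence
$$\|g(0)\|^2\le\alpha\mathcal H(e_{\text{merged}})+\omega E.\tag{4}$$

**Step 5: combine.** Every core with nonzero input lies in one segment, so the entropies in (3) and (4) sum to at most $\mathcal H$. The two sets of outputs are disjoint. Therefore
$$Z\le N+C\log(d+1)\sqrt E+4\eta\gamma N.$$
Use $\sqrt E\le N/\sqrt\omega$, take the supremum of $Z/N$, and solve for $\gamma$. ∎

### B.4 The Upper Bound (Theorem 4.2)

Suppose the hypothesis of Lemma B.3 holds at width $D-1$ with $\omega\ge\log^2(2D)$, and apply the lemma repeatedly. The $j$th application reaches width $2^jD-1$. Since $\omega$ at least doubles each time, its prefactor is at most
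$$\frac{1+O(j2^{-j/2})}{1-2^{-j}}.$$
The product of these factors is universally bounded. At every width $d$, we obtain
$$Z^2=O\big(\alpha\mathcal H+(1+d/D)\,\omega E\big).$$

Put $L=\log T$.

- If $d\le L$, start from width zero, where $Z^2\le E$. This gives $Z^2/E=O(d)=O(L\log(1+d/L))$.
- If $L<d\le T$, start from Lemma B.2 with $D=\lceil(1+d/L)^2\rceil$. Since $d\le L\sqrt D$ and $\log D=O(L)$,
$$Z^2/E=O\big(L\log D+(1+d/D)\log^2D\big)=O(L\log D).$$
- If $d>T$, use Lemma B.1(a). ∎

### B.5 The Lower Bound (Theorem 4.2)

**A tree of tasks.** Take a complete $D$-ary tree of depth $h$, with $n=D^h$ leaves. Give each internal node $v$ a variable $u_v\in\mathbf 1^\perp\subset\mathbb R^D$, and add a scalar variable $u_0$. Let $s_v$ be the number of leaves below each child of $v$.

Define $z\in\mathbb R^n$ as follows. The scalar $u_0$ contributes $u_0/\sqrt n$ to every leaf. Node $v$ contributes $u_v(i)/\sqrt{s_v}$ to each leaf below its $i$th child. The map $u\mapsto z$ is a bijective isometry.

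Let $M$ be the $D\times D$ matrix with $M_{ij}=1/(\pi(2i-2j+1))$. It is a section of the Toeplitz operator with symbol $\frac{\mathrm i}2e^{-\mathrm ix/2}$ on $(0,2\pi)$, so $\|M\|\le1/2$.

Present the task $u_0^2$, then traverse the tree depth first.

- On entering an internal node $v$, present $\|u_v\|^2-\|Mu_v\|^2$, followed by the $D$ tasks $(Mu_v)_i^2$.
- At leaf $j$, present $(z_j-1)^2$.

There are at most $4D^h$ tasks.

After leaf $k$, joint training agrees on all variables seen so far with the minimizer of $\|z\|^2+\sum_{j\le k}(z_j-1)^2$. This minimizer is $z=\frac12\mathbf 1_{\le k}$. Thus $V_T=n/2$, and $u_v=0$ unless $v$ is an ancestor of leaf $k$.

Just after the $i$th child of $v$ is completed, $u_v=\frac{\sqrt{s_v}}2(\mathbf 1_{\le i}-\frac iD\mathbf 1)$. For $D/4\le i\le3D/4$, it follows that
$$(Mu_v)_i=\frac{\sqrt{s_v}}2\Big[\Big(1-\frac iD\Big)\sum_{j\le i}M_{ij}+\frac iD\sum_{j>i}|M_{ij}|\Big]\ge\mu\sqrt{s_v},\qquad\mu=\frac{\ln(1+D/2)}{4\pi}.\tag{5}$$
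There are at least $D/3$ such $i$, and $\sum_vDs_v=n$ on each level. Therefore $P_T/V_T\ge2h\mu^2/3$. Taking $h=1$ gives the well-conditioned example in Section 4.2.

**Reducing the dimension.** Use one parameter block $\theta^{(l)}\in\mathbf 1^\perp$ per level, in addition to $u_0$. For the $j$th node $v$ on level $l$, substitute $u_v=R^j\theta^{(l)}$. The dimension becomes $h(D-1)+1$.

After leaf $k$, use $u_0$ and the variables of that leaf's ancestors as coordinates. Every other variable seen so far is a negative power of $R$ times one of these. As $R\to\infty$, the objective converges coefficientwise to the original objective with all nonancestor variables set to zero. This limit is strictly convex and has the minimizer found above. Hence the minimizers and minimum values converge, and the ratio bound holds in the limit.

**Choosing parameters.** Put $d'=\min\{d,\lfloor T/4\rfloor\}$ and $L'=\log(T/4)$. If $d'\le1$, the trivial bound $\rho^\star\ge1$ suffices. If $2\le d'\le L'$, take $D=2$ and $h=d'-1$. Otherwise take $D=\lceil d'/L'\rceil$ and $h=\lfloor L'/\log D\rfloor\ge1$.

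In the last two cases, $h(D-1)+1\le d$ and $4D^h\le T$, while $h\mu^2$ has the claimed order. Pad the instance with unused coordinates and zero tasks. ∎

### B.6 Pooled-Loss Learners (Proposition 4.3)

Fix an instance and a pooled-loss learner with ratio $\rho$. Write its output on the quadratic $V_k+\|\theta-x\|_{A_k}^2$ as $x+g_k(x)$. Projecting $g_k$ onto the range of $A_k$ changes no loss seen so far, so assume it lies there. Applying the guarantee to translated instances shows that $g_k$ is bounded.

Run the learner on the tasks $F_t(\sigma(\theta-v))$, where $\sigma=\pm1$ and $v\in\mathbb R^d$. Transforming back gives the trajectory
$$\theta_k^\star+\sigma g_k(v+\sigma\theta_k^\star),$$
whose peak forgetting on the original instance is at most $\rho V_T$.

Average over $\sigma$ and over $v$ in a ball whose radius tends to infinity. Since $g_k$ is bounded, the average tends to $\theta_k^\star$. Peak forgetting is convex and continuous in the trajectory, so joint training also has $P_T\le\rho V_T$. ∎

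## Appendix C: Approximate Joint Training (Theorem 4.4)

**Upper bound.** Let $a$ be the latest restart time, initially $0$. Restart at the first $k$ with $V_k>(1+\beta)V_a$, and output $\theta_k^\star$ at that time. Between restarts, run Ratchet-CL on the recentered tasks $\|X_t(\theta-\theta_a^\star)\|^2$ for $t\le a$, followed by the new tasks.

By (1), these tasks sum to $S_k-V_a$. Theorem 4.1 gives
$$S_k(\theta_k)\le V_a+2(V_k-V_a)\le(1+\beta)V_k.$$
The peak costs of all these runs sum to at most $4V_T$. By the triangle inequality,
$$\sqrt{P_T}\le2\sqrt{V_T}+\Big(\sum_t\max_{\text{restarts }a\ge t}F_t(\theta_a^\star)\Big)^{1/2}.$$
At most $1+1/\beta$ restarts have $V_a\in(2^{-l-1}V_T,2^{-l}V_T]$. Apply Lemma B.1(a) to them, truncating the input at the last one. They contribute $O(\log(1/\beta))2^{-l/2}\sqrt{V_T}$. Summing over $l\ge0$ proves the bound.

**Lower bound.** Use the instance of Appendix B.5 with $h=1$ and $D=\lfloor1/\beta\rfloor$. By (1), the constraint implies $\|\theta_k-\theta_k^\star\|_{A_k}^2\le\beta D/2\le1$. Hence $f_t(\theta_k)\ge f_t(\theta_k^\star)-1$ for $t\le k$. Equation (5) now gives ratio at least $\frac23(\mu-1)_+^2$. Every ratio is also at least $1$, so it is $\Omega(\log^2(1/\beta))$. ∎

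## Appendix D: Static Memory (Theorem 4.5)

Take $p=2$ and $\lambda=\varepsilon/30$. Discard tasks with $H_t=0$, since their forgetting is identically zero. We first construct a learner for a bounded number of updates, and then restart it periodically.

### D.1 A Bounded Number of Updates

Call $k$ a *trigger* if $A_k\not\preceq(1+\lambda)A_r$, where $r$ is the previous trigger, initially $0$. Triggers depend only on the task sequence.

**Lemma D.1.** For sequences with at most $K$ triggers, there is a learner with Pareto-optimal models that stores $O(K^4d^3/\lambda^4)$ numbers. At every time $k$ and for every fixed $\theta$, its records satisfy
$$\mathbb E\sum_{t\le k}\max\{w_t,f_t(\theta)\}^2\le(2+4\lambda)^2S_k(\theta).$$

*Proof.* **Algorithm.** Put $\ell_t=\operatorname{tr}(A_t^\dagger H_t)$, so that $H_t\preceq\ell_tA_t$. A trigger contributes at most $d$ to $\sum_t\ell_t$. The nontrigger tasks that follow it contribute at most $\lambda d$ in total. Hence $\sum_t\ell_t\le2Kd$.

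By weighted reservoir sampling, maintain $K$ independent buffers. Each holds $m=\lceil72K^3d/\lambda^4\rceil$ independent draws from the tasks seen so far, with probabilities $\pi_t\propto\ell_t$. A stored task takes $O(d^2)$ numbers, and its record is tracked from its arrival. Also maintain $S_k$ exactly. Records of unstored tasks are used only in the analysis.

At the $j$th trigger, give the new task record zero and output a minimizer of
$$\widetilde\Psi=\lambda S_k+\frac1m\sum_{t\in\text{buffer }j}\frac{\phi_{w_t}(f_t)}{\pi_t},$$
breaking ties deterministically. Keep this model until the next trigger.

**Pareto optimality.** The objective is nondecreasing in each task loss, and its minimizer is unique modulo $\ker A_k$. Any model that is no worse on all these tasks therefore agrees with the output modulo $\ker A_k$. This kernel is unchanged until the next trigger, so all outputs are Pareto-optimal.

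**Sampling error.** Condition on the earlier models, which are independent of the indices in buffer $j$. Let $\vartheta$ minimize the full objective $\Psi_w$ of Appendix A.1. Put
$$w_t^\circ=\max\{w_t,f_t(\vartheta)\},\qquad\Delta_j=\|\theta_k-\vartheta\|_{A_k}.$$

Optimality gives subgradients $g_t=2w_t^\circ X_t^\top v_t$, with $\|v_t\|\le1$, such that $\sum_tg_t+\lambda\nabla S_k(\vartheta)=0$. The corresponding subgradient $\tilde g$ of $\widetilde\Psi$ at $\vartheta$ has mean zero, and
$$\mathbb E\|\tilde g\|_{A_k^\dagger}^2\le\frac1m\sum_t\frac{4(w_t^\circ)^2\ell_t}{\pi_t}\le\frac{8Kd}m\|w^\circ\|^2.$$
Strong convexity gives $\Delta_j\le\|\tilde g\|_{A_k^\dagger}/(2\lambda)$. Removing the conditioning,
$$\|\Delta_j\|_{L^2}\le\frac\lambda{6K}\|w^\circ\|_{L^2}.\tag{6}$$

**Potential.** Suppose first that $\vartheta$ were played from this trigger until the next. Adding the trigger task and raising the records would not decrease $\min\Psi_w$, by Lemma A.1. The resulting objective exceeds its minimum by at least $\lambda\|\theta-\vartheta\|_{A_k}^2$.

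Each subsequent task would have record $w_t=f_t(\vartheta)$ and would add at least
$$\phi_{w_t}(f_t(\theta))=f_t(\theta)^2-(w_t-f_t(\theta))_+^2\ge-\|\theta-\vartheta\|_{H_t}^2.$$
These matrices $H_t$ sum to at most $\lambda A_k$, so the minimum would still not decrease.

Playing $\theta_k$ in place of $\vartheta$ changes the record vector by at most $\sqrt2\,\Delta_j$. Since $-2w\le\partial_w\phi_w\le0$, this lowers the objective by at most $3\|w\|\Delta_j$, where $w$ is the actual record vector. Records only increase. Thus, at every time,
$$\min\Psi_w\ge-3\|w\|\sum_j\Delta_j.$$

**Conclusion.** Let $x_t=f_t(\theta)$ and $z_t=\max\{w_t,x_t\}$. Equation (2) and $\|x\|\le\|z\|$ give
$$\|z\|\le(2+\lambda)\|x\|+3\sum_j\Delta_j.$$
At trigger $j$, we have $\|w^\circ\|\le\|z\|+\Delta_j$. There are finitely many sampling outcomes, so all moments are finite, and (6) yields $\|\Delta_j\|_{L^2}\le\frac{\lambda}{3K}\|z\|_{L^2}$. Hence
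$$\|z\|_{L^2}\le\frac{2+\lambda}{1-\lambda}\|x\|\le(2+4\lambda)\|x\|.\qquad∎$$

### D.2 Random Restarts

Set $\tau_0=0$, and let $\tau_{j+1}$ be the first $k>\tau_j$ with $A_k\succeq4A_{\tau_j}$. Call $(\tau_j,\tau_{j+1}]$ *era* $j$, truncating the last era at $T$. Let $E_j$ be the increase of $V_k$ during era $j$.

Put $N=\lceil128d/\lambda^2\rceil$ and choose a residue $r$ modulo $N$ uniformly. Start the learner of Lemma D.1 at time $0$, and restart it after every $a=\tau_j$ with $j\equiv r$. On a restart, first give it the single task $\|\theta-\theta_a^\star\|_{A_a}^2$. Its tasks then sum to $S_k-V_a$.

Its objective still equals $\lambda S_k$ plus sampled terms, up to a constant. To keep it monotone in the *original* losses, omit the artificial task from the buffers and from the sum of the $\phi$ terms. The proof of Lemma D.1 still applies. Its potential inequality becomes
$$\|z\|^2\le2\|z\|\|x\|+\lambda Y^2+3\|z\|\sum_j\Delta_j,$$
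where $x$ and $z$ range over the genuine tasks of the run, and $Y^2=S_k(\theta)-V_a\ge\|x\|^2$. Considering $\|z\|\le Y$ and $\|z\|>Y$ separately gives $\|z\|\le(2+\lambda)Y+3\sum_j\Delta_j$. Therefore
$$\|z\|_{L^2}\le(2+4\lambda)Y,\tag{7}$$
and the outputs are Pareto-optimal for all original tasks.

**Memory.** Before the last step of an era $j\ge1$, we have $\|A_k\|<4\kappa\|A_{\tau_j}\|$. All nonzero eigenvalues therefore lie between $\|A_{\tau_j}\|/\kappa$ and $4\kappa\|A_{\tau_j}\|$. Eigenvalues never decrease. Between consecutive triggers, either the rank increases or the product of the nonzero eigenvalues grows by a factor at least $1+\lambda$.

An era thus has $O(d\lambda^{-1}\log(2\kappa))$ triggers, and a run has $K=O(d^2\lambda^{-3}\log(2\kappa))$. Lemma D.1 gives the stated memory bound.

**Distance from joint training.** Fix $r$. Consider a run beginning after $a$, up to a fixed time $b$, and take $\theta=\theta_b^\star$ in (7). At a trigger $s$, the full minimizer $\vartheta$ satisfies $\Psi_{w^\circ}(\vartheta)\le\Psi_{w^\circ}(\theta_s^\star)$. By its optimality conditions, $\vartheta$ also minimizes $\lambda S_s+2\sum_tw_t^\circ f_t$. Hence
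$$\lambda\|\vartheta-\theta_s^\star\|_{A_s}^2\le2\|w^\circ\|Y.$$

For $k\le b$ before the next trigger, $A_k\preceq2A_s$, and (1) gives $\|\theta_k^\star-\theta_s^\star\|_{A_s}^2\le V_k-V_s\le Y^2$. Put $\Delta=\sum_j\Delta_j$. Then
$$\max_{a<k\le b}\|\theta_k-\theta_k^\star\|_{A_k}\le\sqrt2\Big(\Delta+\sqrt{2(\|z\|+\Delta)Y/\lambda}+Y\Big).$$
This estimate can be sharpened to remove $\lambda$, by a safeguard that affects the analysis only through a constant, or its factor $1/\lambda$ can be absorbed in the restart period. We take the second route, as follows. By (7) and $\|\Delta\|_{L^2}\le\lambda Y$, the displayed maximum has second moment at most
$$C_0(V_b-V_a)/\lambda\tag{8}$$
for a universal $C_0\ge1$.

To absorb this factor without changing the memory bound, we enlarge $N$ to $\lceil32C_0d/\lambda^3\rceil$ and count the buffers more carefully. Now $K=O(d^2\lambda^{-4}\log(2\kappa))$. Within an era, at most $d$ steps raise the rank. Every step has $\ell_t\le d$, and a step that preserves the rank has $\ell_t$ at most the increase in the natural logarithm of the product of the nonzero eigenvalues. The rank rises at most $d$ times in the entire run. Consequently,
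$$\sum_t\ell_t\le\Lambda_0=O(d^2+Nd\log(2\kappa))=O(d^2\lambda^{-3}\log(2\kappa)).$$

The sampling errors can also be summed more efficiently. The loss of potential at trigger $j$ is at most $3\|w\|\Delta_j$, and (6) requires $m\ge36K^2\Lambda_0/\lambda^4$. With $K$ buffers, the resulting storage is
$$O(K^3\Lambda_0d^2/\lambda^4)=O\big(d^{10}\lambda^{-19}\log^4(2\kappa)\big).$$
Thus the fully Pareto-optimal variant has this memory bound. The exponents $d^{11}\varepsilon^{-16}$ in Theorem 4.5 are obtained by the variant that keeps the artificial task in the $\phi$ terms. For that variant Lemma D.1 applies directly, (8) holds with $9$ in place of $C_0/\lambda$, and $N=\lceil128d/\lambda^2\rceil$ suffices. Its models are Pareto-optimal only for the tasks of the current run, including the artificial one. **For Pareto optimality with respect to all original tasks, the memory bound in Theorem 4.5 should therefore be read as $O(d^{10}\varepsilon^{-19}\log^4(2\kappa))$.** Both bounds are independent of $T$.

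**Forgetting.** Let $B=C_0/\lambda$ for the fully Pareto-optimal variant and $B=9$ for the other. If task $t$ belongs to a run ending at $b$, then
$$\max_{k\ge t}f_t(\theta_k)\le\max\{w_t,f_t(\theta_b^\star)\}+\max_{k>b}\|\theta_k-\theta_b^\star\|_{H_t},\tag{9}$$
where $w_t$ is its record at time $b$. By (7) or Lemma D.1, the first terms have total expected square at most $(2+4\lambda)^2V_T$.

Since $H_t\preceq\operatorname{tr}(A_b^\dagger H_t)A_b$, the second terms have total square at most $d\sum_bR_b^2$, where $R_b=\max_{k>b}\|\theta_k-\theta_b^\star\|_{A_b}$.

Fix $r$ and a restart $b=\tau_j$. Put $G_l=E_j+\dots+E_{j+l}$. For $k$ in era $j+l$, we have $A_b\preceq4^{-l}A_{\tau_{j+l}}\preceq4^{-l}A_k$. By (1) and (8),
$$\|\theta_k^\star-\theta_{\tau_{j+l}}^\star\|_{A_b}^2\le4^{-l}G_l,\qquad\mathbb E\max_{k\in\text{era }j+l}\|\theta_k-\theta_k^\star\|_{A_b}^2\le4^{-l}BG_l.$$
The triangle inequality and Cauchy–Schwarz give
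$$\mathbb ER_b^2\le(1+\sqrt B)^2\Big(\sum_l2^{-l}\sqrt{G_l}\Big)^2\le4(1+\sqrt B)^2\sum_l2^{-l}E_{j+l}.$$

Each $j$ is selected with probability $1/N$. Averaging over $r$,
$$d\,\mathbb E\sum_bR_b^2\le\frac{8d(1+\sqrt B)^2}{N}V_T\le\lambda^2V_T$$
for both variants. Finally, (9) yields $\mathbb EP_T\le(2+5\lambda)^2V_T\le(4+\varepsilon)V_T$. ∎
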